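# Arbitrary dynamics in an analog neural network for the LASSO problem, and their removal by one rectifier

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the global behavior of the Lagrange programming neural network (LPNN) that Wang, Lee, Feng and Leung proposed for the least absolute shrinkage and selection operator (LASSO). Although the problem is convex, the network can imitate arbitrary dynamics. Given an accuracy and a smooth flow with a compact trapping region, we construct a LASSO instance with unit-norm columns, small coherence and a unique sparse solution, on which the network started at rest never settles. A linear readout of its outputs follows the flow, to that accuracy, on every unit interval of rescaled time. This behavior survives small perturbations of the data and the initial state, and some instances are chaotic. We then show that keeping the multiplier nonnegative restores convergence on every instance. For Gaussian measurements, an exact $l_1$ budget and nonzero amplitudes in a fixed range, the rectified network started at rest approaches the noise level at a dimension-independent exponential rate. This holds with high probability once the number of measurements exceeds the Donoho–Tanner threshold by any fixed factor.

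**Keywords** Analog neural network · LPNN · LASSO · Universality · Chaos · Settling time

## 1 Introduction

An analog optimizer is used by switching it on, waiting, and reading its outputs. It must therefore reach the solution from the state in which it is switched on. For real-time use, the waiting time should not grow with the size of the problem.

The LPNN framework [1] builds such circuits for smooth problems with equality constraints. The locally competitive algorithm (LCA) [2] handles an $l_1$ penalty by giving each neuron a hidden state. It converges globally when the optimum is unique [3], and its speed has been bounded under restricted isometry conditions [4].

Wang, Lee, Feng and Leung [5] combined the two ideas to handle a non-differentiable constraint. They showed that equilibria of their LASSO–LPNN with a positive multiplier are optimal. They also established local stability by linearization, under a rank assumption, and observed convergence in simulations. Related networks were studied in [6]. Global stability was later obtained for a modified basis pursuit network, whose constraints are linear [7, 8]. These results do not decide whether the LASSO–LPNN reaches the solution from rest.

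Classical theory suggests simple behavior. Primal–dual flows for strictly convex programs converge when the multipliers are kept nonnegative [9, 10]. Even without strict convexity, the limiting trajectories of convex–concave gradient dynamics solve linear equations [11]. The multiplier of the LASSO–LPNN, however, is free to change sign.

Our main result, Theorem 1, shows that this freedom makes the network universal. Every smooth flow with a compact trapping region is imitated, on all unit time windows and to any prescribed accuracy, by the unmodified network started at rest on a suitable instance. The instance satisfies the data condition of [5] and has a unique solution. The instances are large and specially designed, and we do not claim that the network fails on typical random matrices.

Realization theorems of this kind are known for competing species [12], for recurrent networks with freely chosen nonsymmetric weights [13, 14], and for learning in games [15]. We borrow their general plan, together with ridge approximation [16] and averaging [17]. The difficulty here is that the coupling matrix is symmetric positive semidefinite, there is only one multiplier, and the initial state is prescribed. We show that the network can sustain its own oscillation, and that this oscillation turns symmetric couplings into amplifying and nonreciprocal ones.

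We also analyze the classical remedy of keeping the multiplier nonnegative. Theorem 2 proves convergence on every instance. Theorem 3 and Corollary 2 give a dimension-independent rate for Gaussian matrices above the sharp recovery threshold [18, 19], assuming an exact budget and amplitudes in a fixed range. Rates in this regime are known for projected gradient descent [20], which computes a projection onto the $l_1$ ball at each step. Fixed-time flows for the LASSO [21, 22] use non-Lipschitz dynamics. The rectified network needs neither device.

Section 2 recalls the model. Section 3 develops the components of the construction, and Sect. 4 proves universality. Section 5 treats the rectified network. Section 6 closes the paper.

## 2 Background on analog optimization

### 2.1 LASSO–LPNN

We write $|\cdot|$ for the Euclidean norm and $a_\pm=\max(\pm a,0)$. For $\Phi\in\mathbb R^{m\times n}$, $r\in\mathbb R^m$ and $\eta>0$, the LASSO problem is

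$$\min_x |r-\Phi x|^2\quad\text{s.t. } \|x\|_1\le\eta. \tag{1}$$

Neuron $i$ has hidden state $u_i$ and output $x_i=\operatorname{sign}(u_i)(|u_i|-1)_+$. The vector $s=u-x$ lies in $[-1,1]^n$ and satisfies $s^{\mathrm T}x=\|x\|_1$. The network of [5] is

$$\dot u=2\Phi^{\mathrm T}(r-\Phi x)-\lambda s,\qquad \dot\lambda=\|x\|_1-\eta. \tag{2}$$

Its right-hand side is locally Lipschitz and grows at most linearly, so solutions are unique and global. The state $(u,\lambda)=(0,0)$ is called *rest*. In [5], the condition

$$\eta<|\Phi^{\mathrm T}r|\,/\,\|\Phi^{\mathrm T}\Phi\|_2 \tag{3}$$

is imposed to make the optimal multiplier positive.

### 2.2 Compressive sampling

Let $x^\circ\ne0$ be a sparse signal, and let $s^\circ=\operatorname{sign}(x^\circ)$, with zeros off the support. The descent cone of the $l_1$ norm at $x^\circ$ is

$$\mathcal C=\Big\{y:\ s^{\circ\mathrm T}y+\sum_{i:\,x_i^\circ=0}|y_i|\le0\Big\}.$$

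Its statistical dimension $m^\star$ is the expected squared norm of the projection of a standard Gaussian vector onto $\mathcal C$. This number is the Donoho–Tanner threshold [18, 19]. If $\Phi$ has independent $N(0,1/m)$ entries, Gordon's theorem [23] gives

$$\Pr\Big\{\min_{y\in\mathcal C,\,|y|=1}|\Phi y|\ge\frac{\sqrt{m-1}-\sqrt{m^\star}-t}{\sqrt m}\Big\}\ge1-e^{-t^2/2}. \tag{4}$$

Conversely, if $m\le(1-\epsilon)m^\star$, then $\ker\Phi$ meets $\mathcal C\setminus\{0\}$ with probability tending to one as $m^\star\to\infty$ [19]. In that case (1) does not determine $x^\circ$, even with $r=\Phi x^\circ$ and $\eta=\|x^\circ\|_1$.

## 3 Grouped LASSO–LPNN

### 3.1 Dynamics of grouped neurons

Our instances consist of groups of identical neurons. As verified in Sect. 4, synchronized groups obey, after rescaling,

$$\dot u_g=\delta^2F_g-\lambda s_g,\qquad \dot\lambda=\sum_g\mu_g|x_g|-A,\qquad F_g=-\frac1{\mu_g}\frac{\partial\psi}{\partial x_g}. \tag{5}$$

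Here $\psi$ is a strictly convex quadratic, $\mu_g$ is the relative size of group $g$, and $\delta$ is small. Group $0$, the *clock*, has $\mu_0=1$ and is much larger than the others.

Define $\Theta(u)=u$ for $|u|\le1$ and $\Theta(u)=\operatorname{sign}(u)e^{|u|-1}$ otherwise. Then

$$\frac{d}{dt}\Theta(u_g)=\delta^2e^{|x_g|}F_g-\lambda\,\Theta(u_g).$$

While $u_0>0$, put

$$\varphi=\log\Theta(u_0),\qquad \zeta_g=\Theta(u_g)/\Theta(u_0),\qquad \omega_g=\max(e^{-\varphi}/|\zeta_g|,\,1).$$

The outputs are $x_0=\varphi_+$ and

$$x_g=\operatorname{sign}(\zeta_g)\,(\varphi+\log|\zeta_g|)_+. \tag{6}$$

The multiplier cancels from the ratios, and we obtain

$$\dot\varphi=-\lambda+\delta^2\omega_0F_0,\qquad \dot\zeta_g=\delta^2\big[\max(e^{-\varphi},|\zeta_g|)F_g-\omega_0F_0\zeta_g\big]. \tag{7}$$

We will arrange that $F_0$ is close to $1$ and that the clock stays close to the oscillation $\varphi=A(1-\cos t)$. Let $\langle\cdot\rangle$ denote the average over this oscillation, with $\zeta$ fixed and the outputs given by (6). Thus $\varphi$ has density $1/(\pi\sqrt{\varphi(2A-\varphi)})$ on $(0,2A)$. The rest of this section concerns the averaged equations

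$$\dot\zeta_g=\langle\max(e^{-\varphi},|\zeta_g|)F_g\rangle-\zeta_g. \tag{8}$$

### 3.2 Properties of the pump and the cells

One group, the *pump*, supplies energy to the clock. Its drive is $F_p=1+q\Delta$, where $\Delta=x_0-x_p-\frac14$.

**Lemma 1** *There are $q,A>0$ such that Eq. (8) for the pump has a globally asymptotically stable equilibrium $\zeta_p^\star>0$, at which*

$$\langle\Delta(A-\tfrac14-\Delta)\rangle>0. \tag{9}$$

*Proof* Fix $q$ so large that

$$J_0=\int_0^{1/4}(e^{1/4-\varphi}-1)\big(q(\tfrac14-\varphi)-1\big)\varphi^{-1/2}\,d\varphi>0,$$

and let $A\to\infty$. The event $\varphi<1$ has probability $O(A^{-1/2})$. The number $J_\infty=\langle e^{-\varphi}(\varphi-\frac14)\rangle$ is eventually positive, because $\pi\sqrt{2A}\,J_\infty\to\sqrt\pi/4$. Write $f(\zeta)$ for the right-hand side of (8).

For $\zeta\le0$ we have $\Delta\ge\varphi-\frac14$. The weight $\max(e^{-\varphi},|\zeta|)$ is $e^{-\varphi}$ times a nondecreasing function of $\varphi$ that is at least $1$. Comparing that function with its value at $\frac14$ gives $f(\zeta)\ge qJ_\infty>0$.

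For $\zeta=e^{-a}$ we have $\Delta=\min(\varphi,a)-\frac14$, and

$$f(\zeta)\ge qJ(a),\qquad J(a)=\langle e^{-\min(\varphi,a)}(\min(\varphi,a)-\tfrac14)\rangle.$$

Since $J'(a)=\Pr(\varphi>a)e^{-a}(\frac54-a)$, we get $J(a)\ge\min(J(1),J_\infty)$ for $a\ge1$. This is positive, as $J(1)\to3/(4e)$.

For $a\le1$,

$$f(\zeta)/\zeta=\langle e^{(a-\varphi)_+}(1+q\Delta)\rangle-1.$$

This differs from $q(a-\frac14)$ by a function whose size and Lipschitz constant are $O(A^{-1/2})$. It is therefore strictly increasing, with a single zero $a^\star=\frac14+O(A^{-1/2})$. Hence $f$ is positive to the left of $\zeta_p^\star=e^{-a^\star}$ and negative to the right.

At $a^\star$, the equilibrium equation gives

$$q\langle\Delta\rangle=\big\langle 1_{\varphi<a^\star}(e^{a^\star-\varphi}-1)\big(q(\tfrac14-\varphi)-1\big)\big\rangle\sim\frac{J_0}{\pi\sqrt{2A}}.$$

Since $|\Delta|\le1$, the left-hand side of (9) tends to infinity. □

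We fix these $q$ and $A$ from now on.

**Definition 1** A *cell* consists of one or two groups with drive $F=I-Qx$, together with an open set $\mathcal U$ of inputs $I$. The matrix $Q$ is symmetric and strictly diagonally dominant, with positive diagonal. For $I\in\mathcal U$, Eq. (8) must have a globally asymptotically stable equilibrium depending continuously on $I$. The *response* $G(I)$ is the value of $\langle x\rangle$ at that equilibrium.

The next lemma supplies one cell that amplifies and one that is nonreciprocal.

**Lemma 2**

(i) *There is a one-group cell with $\mathcal U=\mathbb R$ for which $\sigma(I)=G(I)-I/Q$ is continuous, equals $-\operatorname{sign}(I)/Q$ for large $|I|$, and has a positive derivative at some point.*

(ii) *There is a two-group cell whose response is $C^1$ and has a nonsymmetric Jacobian at some point.*

*Proof* (i) Put $H=\langle x\rangle$ and $M=\langle\omega\rangle$, as functions of $\zeta$. Equation (8) reads

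$$\dot\zeta=\langle\max(e^{-\varphi},|\zeta|)\rangle\,(I-\iota(\zeta)),$$

where $\iota$ is odd and $\iota=(1+QH)/M$ for $\zeta>0$. On $(0,1]$, $M$ decreases strictly from infinity to $1$, and $H$ is nondecreasing. On $[1,\infty)$, $M=1$ and $H=A+\log\zeta$. Hence $\iota$ is an increasing homeomorphism of $\mathbb R$, and we have a cell for every $Q>0$.

At an equilibrium $\zeta>0$,

$$\sigma=H(1-1/M)-1/(QM).$$

This equals $-1/Q$ for $\zeta\ge1$. On $(e^{-2A},1)$ all these functions are $C^1$ and $\iota'>0$. The value of $\sigma$ is negative at $\zeta=e^{-2A}$, and positive at $\zeta=e^{-A}$ if $Q$ is large. So its derivative is positive somewhere in between.

(ii) Let $Q$ have diagonal entries $1$ and off-diagonal entries $\kappa$. Write $\zeta_i=e^{-a_i}$ and work near a fixed point with $0<a_1<a_2<2A$. The equilibrium equations are

$$I_1=\frac{1+H_1+\kappa H_2}{M_1},\qquad I_2=\frac{1+H_2+\kappa\langle\omega_2x_1\rangle}{M_2}.$$

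Use $(H_1,H_2)$ as local coordinates. With $P=\Pr(\varphi>a_1)$ and $P'=\langle\omega_21_{\varphi>a_1}\rangle$,

$$\frac{\partial I_1}{\partial H_2}=\frac{\kappa}{M_1},\qquad \frac{\partial I_2}{\partial H_1}=\frac{\kappa P'}{PM_2}.$$

Splitting the average at $a_1$ gives $M_2=P'+e^{a_2-a_1}(M_1-P)$. Therefore

$$PM_2-M_1P'=(M_1-P)(Pe^{a_2-a_1}-P')>0.$$

For small $\kappa\neq0$, the matrix $\partial I/\partial H$ is thus invertible and nonsymmetric, and so is its inverse.

It remains to check stability. For $|\kappa|\le\frac12$, a coordinate of largest modulus $|\zeta_i|\ge1$ satisfies

$$\frac d{dt}\log|\zeta_i|\le|I_i|-\tfrac12(A+\log|\zeta_i|)-1.$$

So bounded sets of inputs have a common compact absorbing box. At $\kappa=0$ the system splits into two equations of the type in (i), and the equilibrium is a globally attracting hyperbolic sink. The vector field is $C^1$ near it, jointly with the parameters. For nearby $(\kappa,I)$, the continued sink attracts a fixed neighborhood, and the whole box enters that neighborhood by continuous dependence. It is therefore globally asymptotically stable. □

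### 3.3 Realizable vector fields

Let $\Omega$ be a closed cube centered at the origin. A vector field on $\Omega$ is *realizable* if it has the form

$$Z(v)=b-Sv+\sum_\nu n_\nu\Gamma_\nu^{\mathrm T}\big(G_\nu(I_\nu+\Gamma_\nu v)-Q_\nu^{-1}\Gamma_\nu v\big). \tag{10}$$

Here $S$ is symmetric positive definite, the sum runs over finitely many cells, the $n_\nu$ are positive rationals, and $I_\nu+\Gamma_\nu\Omega\subset\mathcal U_\nu$.

**Lemma 3** *The sum of any linear field and any smooth gradient field is a uniform limit of realizable fields.*

*Proof* The uniform closure $\mathcal K$ of the realizable fields is a convex cone. It contains the constants, the negative semidefinite symmetric linear fields, and each summand in (10).

In one summand, replace $\Gamma$ by $t\Gamma$, subtract the value at zero, and divide by $t^2$. Letting $t\to0$ shows that $\Gamma^{\mathrm T}(DG(I)-Q^{-1})\Gamma v\in\mathcal K$. Lemma 2(i) now gives $cc^{\mathrm T}v\in\mathcal K$ for every vector $c$, and hence all symmetric linear fields. Lemma 2(ii) then gives $(c_1c_2^{\mathrm T}-c_2c_1^{\mathrm T})v\in\mathcal K$ for all $c_1,c_2$. So $\mathcal K$ contains all linear fields.

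The cone also contains $c\,\sigma(t(c^{\mathrm T}v-\theta))$ for $t>0$ and real $\theta$. Integrate in $\theta$ against a continuous compactly supported function $\varrho\ge0$, and let $t\to\infty$. The uniform limit is $c\,f(c^{\mathrm T}v)$ with $f'=-2\varrho/Q$. Adding affine fields gives the same expression for every $C^1$ function $f$.

Every polynomial is a linear combination of powers of linear forms, so its gradient lies in $\mathcal K$. Polynomials are dense in $C^1(\Omega)$. □

## 4 Properties of LASSO–LPNN

We can now answer whether the network settles from rest, and describe what it can do instead. Let $X$ be a smooth compactly supported vector field on $\mathbb R^d$, with flow $X^t$. A compact set $\mathcal D$ is a *trapping region* if $X^t(\mathcal D)\subset\operatorname{int}\mathcal D$ for all $t>0$. After a translation, we may assume that $0\in\operatorname{int}\mathcal D$.

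**Theorem 1** *For every such $X$ and $\mathcal D$ and every $\epsilon\in(0,1)$, there are data $(\Phi,r,\eta)$, a matrix $R\in\mathbb R^{d\times n}$ and a time scale $\tau>0$ with the following properties.*

(a) *The columns of $\Phi$ have unit norm, their mutual inner products are at most $\epsilon$ in modulus, $m\le2n/3$, and (3) holds. Problem (1) has a unique solution, which has at most $\epsilon m$ nonzero entries.*

(b) *The trajectory of (2) from rest is bounded, and*

$$\liminf_{t\to\infty}\|x(t)\|_1<\epsilon\eta,\qquad \limsup_{t\to\infty}\|x(t)\|_1>(2-\epsilon)\eta.$$

(c) *Its readout $w(t)=Rx(\tau t)$ stays within distance $\epsilon$ of $\mathcal D$, and*

$$|w(t+t')-X^{t'}(w(t))|\le\epsilon\qquad\text{for all } t\ge0,\ 0\le t'\le1.$$

(d) *Statements (b) and (c) hold for all data near $(\Phi,r,\eta)$ and all initial states near rest. For the given data, they also hold for a continuous family of initial states indexed by $w(0)\in\mathcal D$, whose trajectories lie in a common compact set.*

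*Proof* Steps 1–6 treat the grouped system (5). Steps 7 and 8 turn it into a LASSO instance.

**Step 1: the slow field.** Let $\epsilon'$ be a sufficiently small multiple of $\epsilon$, depending on $X$. For $v=(w,\tilde w)\in\mathbb R^{2d}$, define

$$Y(v)=\nabla\big(\tilde w^{\mathrm T}X(w)-\tfrac K2|\tilde w|^2\big)+(K\tilde w,0)=\big(K\tilde w+DX(w)^{\mathrm T}\tilde w,\ X(w)-K\tilde w\big).$$

Let $\Omega_0=\mathcal D\times\{|\tilde w|\le(1+\sup|X|)/K\}$. Along $Y$, the bound on $\tilde w$ is strictly preserved, and

$$\frac d{dt}(w+\tilde w)=X(w+\tilde w)+O(1/K).$$

For large $K$, therefore, $Y^1(\Omega_0)\subset\operatorname{int}\Omega_0$, and $w$ follows $X$ within $\epsilon'/2$ for unit time.

Choose $B\ge6$ so that these unit-time orbits lie in the interior of $\Omega=[-B,B]^{2d}$. By Gronwall's inequality, there is $\epsilon_1>0$ with the following property. Suppose that a curve starts in $\Omega_0$ and satisfies

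$$\Big|v(t)-v(0)-\int_0^tY(v)\Big|\le3\epsilon_1 \tag{11}$$

for $t\le1$, as long as it remains in $\Omega$. Then it stays in $\operatorname{int}\Omega$, ends in $\operatorname{int}\Omega_0$, and has $|w(t)-X^t(w(0))|<\epsilon'$. By Lemma 3, we can fix a realizable $Z$ with $|Z-Y|\le\epsilon_1$ on $\Omega$.

**Step 2: the objective.** We use the following groups:

- the clock, of size $1$;
- the pump, of size $\delta$;
- pairs $j\pm$ for $1\le j\le2d$, each group of size $\delta^2$;
- the cells of $Z$, each group of cell $\nu$ having size $\delta^3n_\nu$.

Put $v_j=x_{j+}-x_{j-}$ and $\Delta_j=x_0+B-\frac12(x_{j+}+x_{j-})$. Define

$$\psi=-x_0+\delta\big(\tfrac q2\Delta^2-x_p\big)+\delta^2\Big(\tfrac12x_0^2+\sum_j(\Delta_j^2-x_{j+}-x_{j-})\Big)+\delta^3\Psi,$$

$$\Psi=\tfrac12v^{\mathrm T}Sv-b^{\mathrm T}v+\sum_\nu n_\nu\Big(\tfrac12\big|Q_\nu^{1/2}(x_\nu-Q_\nu^{-1}\Gamma_\nu v)\big|^2-I_\nu^{\mathrm T}x_\nu\Big).$$

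The quadratic part of $\psi$ is a sum of squares that vanishes only at zero, so $\psi$ is strictly convex. The drives are

$$\begin{aligned}F_0&=1-\delta q\Delta-\delta^2\Big(x_0+2\sum_j\Delta_j\Big),& F_p&=1+q\Delta,\\ F_{j\pm}&=1+\Delta_j\pm\delta W_j,& F_\nu&=I_\nu+\Gamma_\nu v-Q_\nu x_\nu,\end{aligned} \tag{12}$$

where $W=b-Sv+\sum_\nu n_\nu\Gamma_\nu^{\mathrm T}(x_\nu-Q_\nu^{-1}\Gamma_\nu v)$.

The size of the oscillation is measured by

$$E=\tfrac12(\lambda-\delta^2)^2+\tfrac12\sum_g\mu_gx_g^2-A\varphi. \tag{13}$$

We have $E\ge-A^2/2$ always, and $E\ge A\varphi_-$ when $\varphi\le0$. In particular, $E<0$ implies $\omega_0=1$. Differentiation along (5) gives

$$\dot E=-\delta^2A(\omega_0-1)F_0+\delta^3\Pi, \tag{14}$$

where $\delta\Pi=(x_0-A)(F_0-1)+\sum_{g\ne0}\mu_g(x_gF_g-|x_g|)$. For bounded outputs with $x_p\ge0$, (12) yields

$$\Pi=q\Delta(A-\tfrac14-\Delta)+O(\delta). \tag{15}$$

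For the pairs, we use the coordinates $\hat v_j=\log(\zeta_{j+}/\zeta_{j-})$ and $\ell_j=\frac12\log(\zeta_{j+}\zeta_{j-})$. By (6), $|v_j|\le|\hat v_j|$, and $v_j=\hat v_j$ when both groups are active.

Collect the fast variables in $z=(\zeta_p,(\ell_j),(\zeta_\nu))$. For a fixed $v\in\Omega$, the *frozen system* consists of (8) for the pump and the cells, together with $\dot\ell_j=B-\ell_j$. It has a globally asymptotically stable equilibrium $z^\star(v)$, continuous in $v$. By (9) and (10), there are $c_0>0$ and $\gamma\in(0,1)$ such that $|z-z^\star(v)|\le\gamma$ implies

$$\zeta_p>0,\qquad q\langle\Delta(A-\tfrac14-\Delta)\rangle\ge c_0,\qquad |\langle W\rangle-Z(v)|\le\epsilon_1. \tag{16}$$

Below we choose a large $\rho$, then a small $h$, and then a small $\delta$. Unless indicated otherwise, constants do not depend on $h$ or $\delta$. The symbol $o(1)$ refers to $\delta\to0$, and $L=\log(1/\delta)$.

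**Step 3: a priori bounds.** Call a time interval *admissible* if, on it,

$$u_0>0,\quad \zeta_{j\pm}\ge1,\quad \max_g|\zeta_g|\le\rho,\quad E\le3AL,\quad \hat v\in\Omega.$$

On such an interval, (6) and (13) give $|\lambda|,|x_g|=O(\sqrt L)$. Hence $F_0=1+o(1)$, $\delta W=o(1)$ and $\Pi=O(L)$. We show that, for large $\rho$, only the last two conditions can end admissibility.

First, the bound on $E$ bounds $\varphi$ from below, so $u_0$ stays positive. Second, if $\zeta_{j\pm}=1$, then $x_{j\pm}=x_0$ and $\Delta_j\ge B/2$. So (7) gives $\dot\zeta_{j\pm}>0$.

Third, suppose that $|\zeta_g|=\rho$. From (12), using diagonal dominance for the cells,

$$\operatorname{sign}(\zeta_g)F_g\le C-c(|x_g|-x_0)=C-c(\log\rho-\varphi_-)_+,$$

where $C,c>0$ do not depend on $\rho$. Also $1\le\omega_g\le1+\omega_0/\rho$ and $\omega_0\ge\varphi_-$. For $\rho\ge4C$, Eq. (7) gives

$$\delta^{-2}\frac d{dt}\log|\zeta_g|\le C\Big(1+\frac{\omega_0}\rho\Big)-c(\log\rho-\varphi_-)_+-\frac{\omega_0}2\le C-\min(c,\tfrac14)\log\rho.$$

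Fix $\rho$ so that this is negative. We also take $\rho$ larger than all the $2|F_g(0)|$, and larger than every $|\zeta_g|$ on the set $\{\hat v\in\Omega,\ |z-z^\star(\hat v)|\le1\}$.

**Step 4: descent and averaging.** On an admissible interval, (14) gives

$$\dot E\le C\delta^3L,\qquad\text{and}\qquad \dot E\ge-C\delta^3\ \text{ when }E<0. \tag{17}$$

Suppose that $E\ge h/2$. While $\varphi>0$, we have $\dot\varphi=-\lambda+o(1)$ and $\dot\lambda=\varphi-A+o(1)$. The point $(\varphi,\lambda)$ then follows a circle about $(A,0)$ of radius at least $\sqrt{A^2+h}-o(1)$. It reaches $\varphi=0$ within time $2\pi$.

While $\varphi\le0$,

$$\dot\lambda=-A+o(1),\qquad \tfrac12\lambda^2+A\varphi_-=E+o(1).$$

A stay in this half-plane therefore lasts $O(\sqrt L)$. A complete stay begins with $\lambda\ge\sqrt h-o(1)$ and ends with $\lambda\le-\sqrt h+o(1)$. It contains an interval of length $\sqrt h/(2A)$ on which $|\lambda|\le\sqrt h/2$. On that interval, $A(\omega_0-1)\ge A\varphi_-\ge h/4$.

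By (14), $E$ thus loses at least a positive $h$-dependent multiple of $\delta^2$ on each interval of length $C\sqrt L$ throughout which $E\ge h/2$. Combining this with (17), we obtain, on admissible intervals,

$$E(t)\le\max\Big\{\frac h2,\ E(t_0)-\frac{c_h\delta^2(t-t_0)}{\sqrt L}\Big\}+o(1),\qquad c_h>0. \tag{18}$$

Now suppose that $|E|\le2h$ on an admissible interval. Then $\varphi_-\le2h/A$. Over any time $2\pi$, the function $\varphi$ is within $O(h)+o(1)$ of a translate of $A(1-\cos t)$, and $\zeta$ changes by $O(\delta^2)$. For a fixed locally Lipschitz $f$, it follows that

$$\frac1{2\pi}\int_t^{t+2\pi}f(\varphi,\zeta)=\langle f(\cdot,\zeta(t))\rangle+O(h)+o(1). \tag{19}$$

Since $\zeta_{j\pm}\ge1$, we also have

$$v=\hat v+O(h),\qquad \Delta_j=B-\ell_j+O(h),\qquad \omega_0,\ \omega_{j\pm}=1+O(h).$$

So the increment of $z$ over one period is $2\pi\delta^2$ times the frozen vector field, with an error $\delta^2(O(h)+o(1))$.

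The stability of $z^\star(v)$ is uniform over $\Omega$. Indeed, a converse Lyapunov function for one value of $v$ decreases on any fixed compact shell for all nearby values, and $\Omega$ is compact. We can therefore choose $\gamma'\in(0,\gamma/2)$ and $T>0$ with two properties:

- frozen solutions starting within $\gamma'$ of $z^\star(v)$ stay within $\gamma/2$ of it;
- frozen solutions starting at any admissible $z$ are within $\gamma'/4$ of it at time $T$.

The discrete Gronwall inequality now gives the following statement for small $h$.

> **(A)** On an admissible interval of length at most $T/\delta^2$, on which $|E|\le2h$ and $\hat v$ varies by $o(1)$, the variable $z$ is within $\gamma'/4$ of the frozen solution with the same initial data, run in the time $\delta^2t$.

We fix such an $h<A/2$, small enough also that the $O(h)$ errors below are small compared with $c_0$, $\epsilon_1$ and $\epsilon$.

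**Step 5: a trapping set.** Put $t_*=1/(2\delta^3)$ and

$$\mathcal T=\{|E|\le h,\ \hat v\in\Omega_0,\ |z-z^\star(\hat v)|\le\gamma'\}.$$

We show that the time-$t_*$ map sends this compact set into its interior. Start in $\mathcal T$, and consider the maximal subinterval of $[0,t_*]$ on which

$$|E|<2h,\qquad \hat v\in\operatorname{int}\Omega,\qquad |z-z^\star(\hat v)|<\gamma. \tag{20}$$

There $\log\zeta_{j\pm}\ge B/2-1\ge2$ and $\varphi>-1$. All pairs are active, so

$$v=\hat v,\qquad \dot v=2\delta^3W.$$

In particular, $\hat v$ varies by $O(\delta)$ in time $T/\delta^2$.

Apply (A) to the first window of this length. It gives $|z-z^\star(\hat v)|\le\gamma/2+\gamma'/4+o(1)$ there. At each later time, apply (A) to the window ending at that time. It gives $|z-z^\star(\hat v)|\le\gamma'/2+o(1)$.

By (16) and (19), the curve $t\mapsto v(t_*t)$ satisfies (11). So it stays in $\operatorname{int}\Omega$ and ends in $\operatorname{int}\Omega_0$.

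By (18), $E\le h+o(1)$ throughout, and $E\le h/2+o(1)$ at time $t_*$. By (14)–(16) and (19), $E$ gains at least $\pi c_0\delta^3$ over each period on which it is negative. With (17), this gives $E\ge-h-o(1)$ throughout, and

$$E(t_*)\ge\min(0,\,-h+c_0/4)-o(1)>-h.$$

Hence no condition in (20) fails, and the final state lies in $\operatorname{int}\mathcal T$.

**Step 6: the trajectory from rest.** For small $\delta$ and $t\le1$, all groups are inactive, and

$$\lambda=-At,\qquad u_g=\delta^2F_g(0)\int_0^te^{A(t^2-t'^2)/2}\,dt'.$$

At $t=1$ we therefore have $\zeta_g=F_g(0)/F_0(0)$. In particular,

$$\zeta_{j\pm}=1+B+O(\delta),\qquad \hat v=O(\delta),\qquad E=2AL+O(1).$$

This state is admissible. Put $t_1=\delta^{-5/2}$, and consider the maximal admissible subinterval of $[1,t_1]$ starting at $1$.

On it, $E\le E(1)+o(1)$ by (17). Integrating (14) gives $\delta^2\int\omega_0=O(\delta^{-1/2})$. From (7),

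$$\frac{d\hat v_j}{dt}=\delta^2\big[(\omega_{j+}-\omega_{j-})(1+\Delta_j)+\delta W_j(\omega_{j+}+\omega_{j-})\big].$$

If $\omega_{j+}\ne\omega_{j-}$, one group of the pair is inactive, so $\Delta_j\ge B/2$. Moreover, $\omega_{j+}-\omega_{j-}$ then has the sign opposite to $\hat v_j$. The first term thus never increases $|\hat v_j|$. Since $\omega_{j\pm}\le\omega_0$, the second term gives

$$|\hat v|=O(\sqrt{\delta L})=o(1).$$

By Step 3, all of $[1,t_1]$ is admissible.

On $[t_1/2,t_1]$, (17) and (18) give $-o(1)\le E\le h/2+o(1)$. Applying (A) to the window ending at $t_1$ shows that the state at $t_1$ is in $\operatorname{int}\mathcal T$. Note that $t_1/t_*=o(1)$, and that $v=o(1)$ on $[0,t_1]$.

**Step 7: individual neurons.** Before choosing $\delta$, fix an integer $N\ge4/\epsilon$ such that all $Nn_\nu$ are integers at least $4/\epsilon$. Take $1/\delta$ to be an integer. Give group $g$ exactly $N_g=N\mu_g/\delta^3$ neurons, and write $\bar x_g$ for their mean output. Put $\eta=AN_0$ and

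$$f(x)=\delta^2N_0^{3/2}\psi(\bar x)+\sum_g\theta_g\sum_{i\in g}(x_i-\bar x_g)^2.$$

The Hessian entries of the first term are $-\delta^2\sqrt{N_0}\,(\partial F_g/\partial x_{g'})/N_{g'}=O(\sqrt\delta)$. So we can choose $\theta_g\in[\frac12,2]$ such that $\frac12\nabla^2f$ has unit diagonal. Its other entries are at most $2/\min_gN_g+O(\sqrt\delta)\le\epsilon$ in modulus. As $f$ is strictly convex,

$$f(x)=|r_1-\Phi_1x|^2+\text{const}$$

for a square invertible matrix $\Phi_1$ with unit columns and coherence at most $\epsilon$.

Multiply time by $\sqrt{N_0}$ and divide $\lambda$ by $\sqrt{N_0}$. The network (2) becomes

$$\dot u_i=\delta^2F_g(\bar x)-\chi_g(x_i-\bar x_g)-\lambda s_i,\qquad \dot\lambda=\|x\|_1/N_0-A,$$

where $\chi_g=2\theta_g/\sqrt{N_0}\ge\delta^{3/2}/\sqrt N$. On synchronized states this is (5). We set $\tau=t_*/\sqrt{N_0}$ and $(Rx)_j=\bar x_{j+}-\bar x_{j-}$ for $j\le d$.

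Synchronization is stable. Let $D_g$ be the spread of the numbers $\Theta(u_i)$ in group $g$. Near the trajectories of Step 5, comparing the largest and the smallest gives, almost everywhere,

$$\dot D_g\le(C\delta^2-\chi_g)\Big(\max_{i\in g}x_i-\min_{i\in g}x_i\Big)-\lambda D_g\le-\lambda D_g.$$

On the trajectories of Step 5, (7) gives $\int_t^{t'}\lambda\ge\frac12\delta^2(t'-t)-C$. We now fix $\delta$. All sufficiently close trajectories satisfy

$$\int_0^{t_*}\lambda\ge1,\qquad \int_t^{t'}\lambda\ge-C_1\quad(0\le t\le t'\le t_*). \tag{21}$$

Let $\mathcal T'$ consist of the states for which $\lambda$ and the group means of $u$ lie in $\mathcal T$, and all $D_g\le D_*$. For small $D_*>0$, continuous dependence and (21) show that the time-$t_*$ map sends $\mathcal T'$ into its interior.

**Step 8: padding and robustness.** By (12), the unconstrained minimizer of $\psi$ has $q\Delta=\Delta_j=-1$, and hence $x_0\ge\delta^{-2}>A$. It is infeasible, so the optimal multiplier $\lambda^\star$ for $(\Phi_1,r_1,\eta)$ is positive.

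Let $\mathsf H$ be the $l$-fold Kronecker power of $\frac12\mathbf 1\mathbf 1^{\mathrm T}-\mathrm{Id}_4$. It is symmetric and orthogonal, has entries $\pm2^{-l}$, and fixes $\mathbf 1$. Put

$$\Phi=\begin{pmatrix}\Phi_1&0&0\\0&\mathrm{Id}&\mathsf H\end{pmatrix},\qquad r=\begin{pmatrix}r_1\\ \beta\mathbf 1\end{pmatrix},\qquad 0<2\beta<\lambda^\star.$$

The old solution, extended by zeros, satisfies the optimality conditions with strict inequality at the new coordinates. All solutions have the same residual, so they all vanish at these coordinates. Since $\Phi_1$ is invertible, the solution is unique.

While the new neurons are inactive, they obey $\dot u_i=2\beta/\sqrt{N_0}-\lambda u_i$ and do not affect the others. Let $\mathcal T''$ be $\mathcal T'$ with the added conditions $|u_i|\le\frac12e^{-C_1}$ on the new neurons. By (21), for small $\beta$ they remain inactive, and $\mathcal T''$ is mapped into its interior. For small $\beta$, the trajectory from rest is also in $\operatorname{int}\mathcal T''$ at time $t_1$.

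These restrictions on $\beta$ do not depend on $l$. As $l\to\infty$, the norm $|\Phi^{\mathrm T}r|$ tends to infinity, $\|\Phi^{\mathrm T}\Phi\|_2$ stays fixed, and $m/n\to\frac12$. A large $l$ therefore gives (a).

Consider a window of length $t_*$ starting in $\mathcal T''$, with $D_*$ small. By Step 4, the ratio $\|x\|_1/\eta$ comes within $\epsilon/2$ of both $0$ and $2$. By Step 5, the readout is within $2\epsilon'$ of an orbit of $X$ starting in $\mathcal D$. Iterating gives (b). Since the flow of $X$ is Lipschitz over bounded times, these window estimates and the last sentence of Step 6 give (c).

We have used only the entry into $\operatorname{int}\mathcal T''$, the mapping of this compact set into its interior, and estimates with slack on bounded time intervals. All three persist under small changes of the data and the initial state.

Finally, the synchronized states with $\varphi=\lambda=A$, $\hat v=(w(0),0)$, $z=z^\star(\hat v)$ and the new neurons at zero have $E=O(\delta)$. They lie in $\mathcal T''$ and form the family in (d). □

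For example, $X$ may be the Lorenz field, cut off outside a trapping region. The theorem also yields chaos in the usual topological sense.

**Corollary 1** *There is an instance satisfying Theorem 1(a) on which the network (2) has positive topological entropy on a compact forward-invariant set.*

*Proof* We use the standard crossing argument for topological horseshoes [24]. Let $\mathcal D$ be a ball in $\mathbb R^3$, with $X$ pointing inward on its boundary. On a solid torus inside $\mathcal D$, let $X$ be the suspension of a disk map $P$ that has a Smale horseshoe in a square. The angle $\vartheta\in\mathbb R/\mathbb Z$ has unit speed, and $P$ stretches two disjoint horizontal strips vertically across the square.

Take the initial states in (d) whose readouts form a vertical segment across the square at $\vartheta=0$. Put $t_0=0$ and $t_{j+1}=t_j+1-\vartheta(w(t_j))$, with angles taken in $(-\frac12,\frac12)$. Let $p_j$ be the disk coordinate of $w(t_j)$. As long as $p_j$ is in the square, (c) gives

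$$\vartheta(w(t_{j+1}))=O(\epsilon),\qquad p_{j+1}=P(p_j)+O(\epsilon).$$

These points depend continuously on the initial state.

Suppose that $p_j$ crosses the square vertically as the initial state runs over an interval. For small $\epsilon$ and for either strip, there is a subinterval on which $p_j$ lies in that strip and $p_{j+1}$ crosses the square vertically. So all $2^j$ itineraries of length $j$ occur before time $2j$.

Two readouts that stay within a small fixed distance on $[0,2j]$ have close lifted angles. They then have close return times, and hence the same itinerary. The number of separated trajectories therefore grows exponentially. □

## 5 Rectified LASSO–LPNN

The construction relies on a multiplier that changes sign. We now keep the equation for $u$, take $\lambda(0)\ge0$, and use the projected update of [9]:

$$\dot\lambda=\begin{cases}\|x\|_1-\eta,&\lambda>0,\\(\|x\|_1-\eta)_+,&\lambda=0.\end{cases} \tag{22}$$

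This is a locally Lipschitz field projected onto a half-space. Its absolutely continuous solutions are unique and depend continuously on the initial state, and the invariance principle applies [10].

For a reference pair $(x^\star,\lambda^\star)$, define

$$V=\tfrac12|x-x^\star|^2+\big(\|x^\star\|_1-s^{\mathrm T}x^\star\big)+\tfrac12(\lambda-\lambda^\star)^2. \tag{23}$$

All three terms are nonnegative. The first two form a Bregman distance of the kind used for inverse scale space flows [25]. Their sum is $\frac12|x|^2-u^{\mathrm T}x^\star+\text{const}$, which is $C^1$ in $u$ with gradient $x-x^\star$.

**Theorem 2** *For every $(\Phi,r,\eta)$ and every initial state with $\lambda(0)\ge0$, the output of the rectified network converges to a solution of (1).*

*Proof* Let $(x^\star,\lambda^\star)$ be an optimal primal–dual pair. Then $2\Phi^{\mathrm T}(r-\Phi x^\star)=\lambda^\star s^\star$ for some $s^\star\in\partial\|x^\star\|_1$. Using complementary slackness, we get

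$$\dot V\le-2|\Phi(x-x^\star)|^2-\lambda^\star(\|x\|_1-s^{\star\mathrm T}x)-\lambda(\eta-s^{\mathrm T}x^\star)\le0.$$

So the trajectory is bounded, and its limit set consists of complete bounded trajectories on which $V$ is constant. On them, $\Phi x=\Phi x^\star$ and $\dot u=\lambda^\star s^\star-\lambda s$.

Suppose that $\lambda^\star>0$. Then $s^\star$ is in the range of $\Phi^{\mathrm T}$, so $\|x\|_1=s^{\star\mathrm T}x=\eta$ on such a trajectory. Hence $\lambda$ is constant. Since $\frac d{dt}\frac12|x|^2=(\lambda^\star-\lambda)\eta$, boundedness forces $\lambda=\lambda^\star$.

Suppose that $\lambda^\star=0$. Then every $|u_i|$ is nonincreasing. If $\|x\|_1>\eta$ at some time, then $\dot\lambda$ is bounded below by a positive constant at all earlier times, which is impossible. So $x$ is feasible and $\lambda$ is nonincreasing. If $\lambda>0$ at some time, backward boundedness of $u$ forces $u=0$. But then $\dot\lambda=-\eta$ at all earlier times, which is again impossible.

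In both cases, every limit point has an optimal $x$ and has $\lambda=\lambda^\star$. Center (23) at one such point. Then $V$ is nonincreasing and tends to zero along a subsequence, so $V\to0$. □

If $\lambda^\star>0$ and $V(0)<\frac12(\lambda^\star)^2$, the multiplier stays positive and the two networks coincide. In the instances of Theorem 1, the optimal equilibrium therefore attracts its own neighborhood, although it is never reached from rest.

The remaining question is how long the rectified network takes.

**Theorem 3** *Let $x^\circ$ have $k\ge1$ nonzero entries, with moduli in $[x_{\min},x_{\max}]$, where $x_{\min}>0$. Let $\eta=\|x^\circ\|_1$ and $r=\Phi x^\circ+\xi$, with $|\xi|\le|x^\circ|$. Suppose that, for some $\alpha>0$,*

$$|\Phi y|\ge\alpha|y|\ \text{ for all } y\in\mathcal C,\qquad |\Phi s^\circ|\le2\sqrt k. \tag{24}$$

*Then the rectified network started at rest satisfies*

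$$|x(t)-x^\circ|\le C\big(e^{-t/C}|x^\circ|+|\xi|\big)\qquad(t\ge0), \tag{25}$$

*where $C$ depends only on $x_{\min}$, $x_{\max}$ and $\alpha$.*

*Proof* Put $y=x-x^\circ$ and $g=\|x\|_1-\eta$. By convexity of the norm, $y-(g_+/k)s^\circ\in\mathcal C$. So (24) gives

$$|y|\le\alpha^{-1}|\Phi y|+(1+2/\alpha)\,g_+/\sqrt k.$$

If $g<0$, then $-g\le\sqrt k|y|\le\sqrt k|\Phi y|/\alpha$. Since $\dot\lambda\ge g$, in all cases $g_+\le\dot\lambda+\sqrt k|\Phi y|/\alpha$. Hence

$$|y|\le C|\Phi y|+(1+2/\alpha)\dot\lambda/\sqrt k. \tag{26}$$

Use (23) with the reference pair $(x^\circ,0)$, and write $D=\eta-s^{\mathrm T}x^\circ\ge0$. Then

$$\dot V=-2|\Phi y|^2+2\xi^{\mathrm T}\Phi y-\lambda D\le-|\Phi y|^2+|\xi|^2-\lambda D. \tag{27}$$

If $x_i^\circ\ne0$ and $s_i\ne s_i^\circ$, then $|y_i|\ge|x_i^\circ|\ge x_{\min}$. It follows that

$$D\le\frac{2|y|^2}{x_{\min}},\qquad 0\le k-s^{\circ\mathrm T}s\le\frac{\min(D,\,2\sqrt k|y|)}{x_{\min}}. \tag{28}$$

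Consider a window $[t_0,t_0+T]$ with $T\ge1$, and put $U^2=V(t_0)+T|\xi|^2$. By (27), each of $\sup V$, $\int|\Phi y|^2$ and $\int\lambda D$ is at most $U^2$ on this window. Integrating (26) gives $\int|y|\le C\sqrt T\,U$.

To bound the multiplier, multiply the equation for $u$ by $s^\circ$. With (24) and (28), this gives

$$k\lambda\le\frac{\lambda D}{x_{\min}}+4\sqrt k\,(|\Phi y|+|\xi|)-\frac d{dt}s^{\circ\mathrm T}u.$$

By (28), $|s^{\circ\mathrm T}u-\eta-k|\le C\sqrt k\,U$. Therefore $\int\lambda\le C\sqrt T\,U+U^2/(kx_{\min})$.

Suppose that

$$U^2\le(4x_{\max}^2+x_{\max})kT. \tag{29}$$

Then $\int\lambda\le C\sqrt T\,U$. Since $\sqrt V\le C|y|+\lambda$, there is a time in the window at which $V\le C_2U^2/T$, where $C_2$ does not depend on $T$. Choose $T=\max(1,4C_2)$. By (27),

$$V(t_0+T)\le\tfrac14V(t_0)+\tfrac54T|\xi|^2.$$

At rest, $V(0)=\frac12|x^\circ|^2+\eta$. Induction now gives $V(jT)\le4^{-j}V(0)+2T|\xi|^2$, and this bound implies (29) for the next window. Finally, $V(0)\le(\frac12+1/x_{\min})|x^\circ|^2$, and (27) covers the intermediate times. This proves (25). □

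**Corollary 2** *Let $x^\circ$, $\eta$ and $\xi$ be as in Theorem 3, with $x^\circ$ fixed. Let $\Phi$ have independent $N(0,1/m)$ entries, with $m\ge(1+\epsilon)m^\star$. With probability at least $1-C_\epsilon e^{-c_\epsilon m}$, the bound (25) holds with a constant depending only on $\epsilon$, $x_{\min}$ and $x_{\max}$.*

*Proof* Apply (4) with $t$ a small multiple of $\sqrt m$. This gives the first condition in (24), with $\alpha$ depending only on $\epsilon$. Small values of $m$ are absorbed into $C_\epsilon$. The second condition fails with probability at most $e^{-m/2}$, by Gaussian concentration. □

By Sect. 2.2, the factor $1+\epsilon$ cannot be replaced by $1-\epsilon$.

## 6 Concluding remark

Convexity, uniqueness, small coherence, condition (3) and local stability together do not make the LASSO–LPNN settle. From rest, it can imitate any smooth flow with a compact trapping region, and this behavior is robust. Keeping the multiplier nonnegative restores convergence on every instance. Under the assumptions of Corollary 2, it also gives a dimension-independent rate down to the threshold at which the LASSO itself stops recovering the signal.

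Two questions remain open. One is whether the unmodified network converges from rest for typical random matrices above that threshold. The other is whether Theorem 1 has an analogue for networks with an augmented Lagrangian term of fixed strength.

## References

1. Zhang S, Constantinides AG (1992) Lagrange programming neural networks. IEEE Trans Circuits Syst II 39:441–452
2. Rozell CJ, Johnson DH, Baraniuk RG, Olshausen BA (2008) Sparse coding via thresholding and local competition in neural circuits. Neural Comput 20:2526–2563
3. Balavoine A, Romberg J, Rozell CJ (2012) Convergence and rate analysis of neural networks for sparse approximation. IEEE Trans Neural Netw Learn Syst 23:1377–1389
4. Balavoine A, Rozell CJ, Romberg J (2013) Convergence speed of a dynamical system for sparse recovery. arXiv:1301.1272
5. Wang H, Lee CM, Feng R, Leung CS (2017) An analog neural network approach for the least absolute shrinkage and selection operator problem. Neural Comput Appl. doi:10.1007/s00521-017-2863-5
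6. Feng R, Leung CS, Constantinides AG, Zeng WJ (2017) Lagrange programming neural network for nondifferentiable optimization problems in sparse approximation. IEEE Trans Neural Netw Learn Syst 28:2395–2407
7. Wang H, Feng R, Leung CS (2018) Fast $L_1$-minimization algorithm for sparse approximation based on an improved LPNN-LCA framework. arXiv:1805.11949
8. Wang H, Feng R, Leung CS, Sum J, Constantinides AG (2023) A globally stable LPNN model for sparse approximation. IEEE Trans Neural Netw Learn Syst 34:5218–5226
9. Arrow KJ, Hurwicz L, Uzawa H (1958) Studies in linear and non-linear programming. Stanford University Press, Stanford
10. Cherukuri A, Mallada E, Cortés J (2016) Asymptotic convergence of constrained primal–dual dynamics. Syst Control Lett 87:10–15
11. Holding T, Lestas I (2017) Stability and instability in saddle point dynamics, Part I. arXiv:1707.07349
12. Smale S (1976) On the differential equations of species in competition. J Math Biol 3:5–7
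13. Funahashi K, Nakamura Y (1993) Approximation of dynamical systems by continuous time recurrent neural networks. Neural Netw 6:801–806
14. Vakulenko SA (2000) Dissipative systems generating any structurally stable chaos. Adv Differ Equ 5:1139–1178
15. Andrade GP, Frongillo R, Piliouras G (2021) Learning in matrix games can be arbitrarily complex. arXiv:2103.03405
16. Pinkus A (1999) Approximation theory of the MLP model in neural networks. Acta Numer 8:143–195
17. Sanders JA, Verhulst F, Murdock J (2007) Averaging methods in nonlinear dynamical systems, 2nd edn. Springer, New York
18. Donoho DL, Tanner J (2009) Counting faces of randomly projected polytopes when the projection radically lowers dimension. J Am Math Soc 22:1–53
19. Amelunxen D, Lotz M, McCoy MB, Tropp JA (2014) Living on the edge: phase transitions in convex programs with random data. Inf Inference 3:224–294
20. Oymak S, Recht B, Soltanolkotabi M (2018) Sharp time–data tradeoffs for linear inverse problems. IEEE Trans Inf Theory 64:4129–4158
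21. Garg K, Baranwal M (2020) CAPPA: continuous-time accelerated proximal point algorithm for sparse recovery. arXiv:2006.02537
22. Wu L, Che Y, Tan WGY, Iliakis E, Braatz RD, Drgoňa J (2026) Fixed-time-stable ODE representation of Lasso. arXiv:2604.02069
23. Gordon Y (1988) On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. Lect Notes Math 1317:84–106
24. Kennedy J, Yorke JA (2001) Topological horseshoes. Trans Am Math Soc 353:2513–2530
25. Burger M, Gilboa G, Osher S, Xu J (2006) Nonlinear inverse scale space methods. Commun Math Sci 4:179–212
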